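\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hn}{\mathcal{H}^{n-1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}

\title{Sharp stability estimates for the optimal control of the integral fractional Laplacian of order $s\le 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the box-constrained linear-quadratic control problem for the integral fractional Laplacian $(-\Delta)^s$ on a bounded Lipschitz domain of $\R^n$, $n\ge2$. We ask how strongly the optimal control reacts to a change of the fixed source when the regularization parameter $\alpha$ is small. No assumption is made on the active set. Uniformly in $\alpha\ge0$, the source-to-control map is Lipschitz continuous in $L^1$ if $s<1/3$, and H\"older continuous with the optimal exponent $1/(3s)$ if $1/3<s\le1/2$. Uniform Lipschitz continuity in $L^q$ fails whenever $s>1/3$ or $q>1$. For $s\le1/2$ and $1\le q\le\infty$, the Lipschitz constant in $L^q$ is $\alpha^{-\gamma+o(1)}$ as $\alpha\to0$, where $\gamma=\max\{1-\frac1q,\frac34-\frac1{4sq}\}$. If $s<1/2$ and the domain is a polytope or satisfies a uniform exterior ball condition, the constant is comparable to $\alpha^{-\gamma}$. It is also the best constant in an error bound by the residual of the projection formula.
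\end{abstract}

\medskip\noindent\textbf{AMS} 35R11, 35B51, 49J20, 49K40, 65N15.

\section{Introduction}
Fractional diffusion operators describe processes in which distant points interact, and the data of such models are seldom known exactly. When a fractional equation is steered by a control, part of its right-hand side is typically measured or replaced by a discrete approximation. At the same time, the cost of the control is given a small weight, so that the target is followed closely. One then needs to know whether a small error in the data can cause a large change in the optimal control.

Antil and Ot\'arola \cite{AO} studied control-constrained problems for the spectral fractional Laplacian. For the integral operator, D'Elia, Glusa, and Ot\'arola \cite{DGO} obtained optimality conditions, regularity results, and finite element error estimates. Later work covers semilinear equations on Lipschitz polytopes \cite{Ot}, sparse controls \cite{BFOQ}, and pointwise tracking \cite{OS}. These results concern a fixed regularization parameter. In an abstract Hilbert space setting, the influence of this parameter on error bounds is analyzed in \cite{GKVW1,GKVW2}. Estimates in $L^1$ for unregularized problems are known under measure conditions on the adjoint state, or under related growth conditions of bang-bang type \cite{DH,vD,Jork}. Such conditions are hypotheses on the unknown solution.

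We study the problem of \cite{DGO} without hypotheses of this kind. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain. Let $s\in(0,1)$, $\alpha\ge0$, $u_d,f\in L^2(\Omega)$, and let $a<b$ be real numbers. The problem is to minimize
\begin{equation}\label{eq:J}
\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|z\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{eq:state}
(-\Delta)^su=f+z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^n\setminus\Omega,\qquad a\le z\le b\ \text{ a.e.\ in }\Omega.
\end{equation}
We fix $u_d$, $a$, and $b$, and write $Z_\alpha(f)$ for the optimal control. For $1\le q\le\infty$, let $\Lambda_q(\alpha)\in[0,\infty]$ be the smallest constant such that
\[
\|Z_\alpha(f_1)-Z_\alpha(f_2)\|_{L^q(\Omega)}\le\Lambda_q(\alpha)\,\|f_1-f_2\|_{L^q(\Omega)}
\]
for all $f_1,f_2\in L^2(\Omega)$ with $f_1-f_2\in L^q(\Omega)$.

The source and the control enter \eqref{eq:state} in the same way. One might therefore expect a change of $f$ to be answered by a change of the control of at most comparable size. The usual energy argument, however, only gives $\Lambda_2(\alpha)\le C\alpha^{-1/2}$. \emph{By how much can the optimal control overreact?} We are not aware of earlier work on this question.

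We show that, for $s\le1/2$,
\begin{equation}\label{eq:gamma}
\Lambda_q(\alpha)=\alpha^{-\gamma+o(1)}\quad\text{as }\alpha\to0,\qquad
\gamma:=\max\Big\{1-\frac1q,\ \frac34-\frac1{4sq}\Big\}.
\end{equation}
For $s<1/2$, the constant is comparable to $\alpha^{-\gamma}$ on Lipschitz polytopes and on Lipschitz domains with a uniform exterior ball condition. These classes contain the domains of both the analysis and the experiments in \cite{DGO}. On them, among all $s\in(0,1)$ and $q\in[1,\infty]$, the constant stays bounded exactly when $q=1$ and $s\le1/3$. For $1/3<s\le1/2$, what survives uniformly in $\alpha$, on every Lipschitz domain, is H\"older continuity in $L^1$ with the optimal exponent $1/(3s)$. The loss of Lipschitz stability at $s=1/3$ comes from the boundary, and it does not occur for the spectral operator (Remark~\ref{rem:spectral}). For $s>1/2$ we prove lower bounds only.

The analysis has two ingredients. The first is a comparison principle for the optimality system, valid for $s\le1/2$ and every $\alpha>0$. The system is noncooperative, and for second order operators such systems preserve positivity only for weak coupling \cite{MS}, which corresponds to large $\alpha$. Our proof uses the sign of $(-\Delta)^sv$ outside $\Omega$ for $v\ge0$. The same sign is exploited for a different purpose in \cite{DFGP}. The passage from comparison to $L^1$ estimates follows the idea of Brezis and Strauss \cite{BS}.

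The second ingredient is a pointwise estimate for states generated by sources in a boundary layer. On $C^{1,1}$ domains, estimates of this type follow from the Green function bounds of \cite{CS,Ku}; see \cite{AGV}. Those bounds fail at corners. We use instead a domain perturbation argument in the spirit of Savar\'e \cite{Sa} and Borthagaray and Nochetto \cite{BN}, together with a factorization theorem from \cite{BKK}.

Section~\ref{sec:notation} fixes the notation and collects facts on the state equation. Section~\ref{sec:layer} contains the boundary layer estimates, and section~\ref{sec:control} the comparison principle. In section~\ref{sec:stability} we prove the stability estimates and their sharpness, and apply them to approximate controls.

\section{Notation and preliminaries}\label{sec:notation}
The constants hidden in $\lesssim$, $\gtrsim$, and $\approx$ depend only on $\Omega$, $s$, $q$, and, where it occurs, an auxiliary exponent $\eta$. Norms and integrals without a specified domain are taken over $\Omega$. We set
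\[
d(x)=\operatorname{dist}(x,\partial\Omega),\qquad\Omega_t=\{x\in\Omega:d(x)<t\},\qquad B_x=B(x,d(x)/2).
\]

\subsection{Domains}
Since $\Omega$ is Lipschitz, there are $r_0,\ell>0$ with the following property. For every $\xi\in\partial\Omega$, after a rigid motion that takes $\xi$ to $0$,
\begin{equation}\label{eq:chart}
\Omega\cap B(0,r_0)=\{y=(y',y_n):y_n>\phi(y')\}\cap B(0,r_0),
\end{equation}
where $\phi:\R^{n-1}\to\R$ is $\ell$-Lipschitz and $\phi(0)=0$. In particular, $|\Omega_t|\lesssim t$ and $\Hn(\partial\Omega\cap B(\xi,r))\lesssim r^{n-1}$. The next condition serves only to remove logarithms and arbitrarily small losses in exponents.

\begin{definition}[condition (B)]
The domain $\Omega$ satisfies (B) if there is $c_0\in(0,1)$ such that, for all $\xi\in\partial\Omega$ and $0<r\le r_0$, the points of $\partial\Omega$ that are touched by a ball of radius $c_0r$ contained in $\Omega\cap B(\xi,r)$ form a set of $\Hn$-measure at least $c_0r^{n-1}$.
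\end{definition}

\begin{lemma}[domains satisfying (B)]
Condition \textup{(B)} holds if the bounded Lipschitz domain $\Omega$ is a polytope or satisfies a uniform exterior ball condition.
\end{lemma}
\begin{proof}
For a polytope, the boundary in \eqref{eq:chart} is the graph of a function that is locally affine outside a bounded number of hyperplanes. Hence $\partial\Omega\cap B(\xi,r/2)$ contains a flat disc of radius $\approx r$, and (B) follows.

Now assume the exterior ball condition. Let $\rho=cr$ with $c$ small, and let $M=\{y\in\Omega\cap B(\xi,r/2):d(y)=\rho\}$. By the intermediate value theorem, the vertical projection of $M$ in \eqref{eq:chart} contains a disc of radius $\approx r$. Thus $\Hn(M)\gtrsim r^{n-1}$.

Each $y\in M$ has the form $\zeta+\rho N$ with $\zeta\in\partial\Omega$ and $|N|=1$. The exterior ball of radius $\rho$ at $\zeta$ must have center $\zeta-\rho N$. Let $\tilde y=\tilde\zeta+\rho\tilde N$ be a second point of $M$. Interior and exterior balls are disjoint, so $|\zeta-\tilde\zeta\pm\rho(N+\tilde N)|\ge2\rho$. Adding the squares gives $\rho|N-\tilde N|\le|\zeta-\tilde\zeta|$, and therefore $|y-\tilde y|\le2|\zeta-\tilde\zeta|$. Thus $M$ is a $2$-Lipschitz image of the set of contact points, which consequently has measure $\gtrsim r^{n-1}$.
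\end{proof}

\subsection{The state equation}
For a bounded open set $D$, let $\widetilde H^s(D)$ be the closure of $C_0^\infty(D)$ in $H^s(\R^n)$. The space $\widetilde H^s(\Omega)$ consists of all functions in $H^s(\R^n)$ that vanish a.e.\ outside $\Omega$ \cite[Theorem 3.29]{Mc}. Let $\mathcal A$ be the bilinear form with Fourier symbol $|\cdot|^{2s}$. For $v,w\in\widetilde H^s(D)$,
\begin{equation}\label{eq:form}
\mathcal A(v,w)=\frac{C(n,s)}2\iint_{D\times D}\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{n+2s}}\dd x\dd y+\int_D\kappa_Dvw,
\end{equation}
where $\kappa_D(x)=C(n,s)\int_{\R^n\setminus D}|x-y|^{-n-2s}\dd y$.

Let $A$ be the positive definite self-adjoint operator in $L^2(\Omega)$ defined by $\mathcal A$ on $\widetilde H^s(\Omega)$, and let $S=A^{-1}$. The state is $u=S(f+z)$. The kernel of $S$ is the Green function $G$, and $0\le G(x,y)\lesssim|x-y|^{2s-n}$. We use $G$ to define $SF$ for every measurable $F\ge0$. We refer to \cite{LNM} for the basic potential theory of $(-\Delta)^s$.

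Let $\tau_D\in\widetilde H^s(D)$ solve $(-\Delta)^s\tau_D=1$ in $D$. This function increases with $D$, and
\begin{equation}\label{eq:ball}
\tau_{B(x,r)}(y)=c_{n,s}\,(r^2-|y-x|^2)_+^s.
\end{equation}
We abbreviate $\tau=\tau_\Omega=S1$ and $\tau_{\xi,r}=\tau_{\Omega\cap B(\xi,r)}$. Comparison with \eqref{eq:ball} gives $\tau\lesssim1$ and
\begin{equation}\label{eq:local}
SF(x)\gtrsim d(x)^{2s}\inf_{B_x}F\qquad\text{for }F\ge0.
\end{equation}
The following facts are known. We include their short proofs.

\begin{lemma}[basic estimates]\label{lem:basic}
We have \textup{(a)} $S(d^{-2s})\lesssim1$, \textup{(b)} $\tau(y)\approx\tau(x)$ for $y\in B_x$, and \textup{(c)} $S\tau\approx\tau$.
\end{lemma}
\begin{proof}
(a) Let $u=S\min\{\kappa_\Omega,k\}$ and $v=(u-1)_+$. By \eqref{eq:form}, $\int\kappa_\Omega uv\le\mathcal A(u,v)\le\int\kappa_\Omega v$, so $v=0$. Let $k\to\infty$, and note that $\kappa_\Omega\gtrsim d^{-2s}$ by \eqref{eq:chart}.

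(b) The function $\tau-\tau_{B(x,d(x))}$ is nonnegative in $\R^n$ and $s$-harmonic in $B(x,d(x))$. Apply Harnack's inequality and \eqref{eq:ball}.

(c) Since $\tau\lesssim1$, we have $S\tau\lesssim\tau$. Fix $0\le\chi\in C_0^\infty(\Omega)$ with $\chi\ne0$. Then $A\chi$ is bounded, and $A\chi\le-c<0$ in $\Omega\setminus\operatorname{supp}\chi$. Hence $c+A\chi\le C\tau$ in $\Omega$. Applying $S$ gives $c\tau+\chi\le CS\tau$.
\end{proof}

A function is \emph{regular $s$-harmonic} in $D$ if, in $D$, it is the integral of its exterior values against the $s$-harmonic measure of $D$.

\begin{proposition}[factorization]\label{pro:BKK}
Let $D\subset B(\xi,r)$ be open. Let $u\ge0$ be regular $s$-harmonic in $D$ and vanish in $B(\xi,r)\setminus D$. Then, with constants that depend only on $n$ and $s$,
\[
u(y)\approx\tau_D(y)\int_{|w-\xi|>r/2}\frac{u(w)}{|w-\xi|^{n+2s}}\dd w\qquad\forall y\in D\cap B(\xi,r/2).
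\]
\end{proposition}
\begin{proof}
See \cite[Lemma 7]{BKK}.
\end{proof}

Let $\xi\in\partial\Omega$, $r\le r_0$, and $x\in\Omega$ with $d(x)\ge2r$. We apply Proposition~\ref{pro:BKK} with $D=\Omega\cap B(\xi,r)$ to $G(x,\cdot)$ and to $\tau-\tau_{\xi,r}$. For $y\in\Omega\cap B(\xi,r/2)$, this gives
\begin{gather}
G(x,y)\approx\tau_{\xi,r}(y)\int_{|w-\xi|>r/2}\frac{G(x,w)}{|w-\xi|^{n+2s}}\dd w,\label{eq:facG}\\
\tau_{\xi,r}(y)\int_{|w-\xi|>r}\frac{\tau(w)}{|w-\xi|^{n+2s}}\dd w\lesssim\tau(y)\lesssim r^{-2s}\tau_{\xi,r}(y).\label{eq:factau}
\end{gather}

\section{Boundary layer estimates for the state equation}\label{sec:layer}
In this section $s\in(0,1)$ and $1\le q\le2$. We set
\[
q_*=4-\frac1s,\qquad\beta=1+sq-2s,\qquad c_1=\min\Big\{\frac12,\frac{r_0}{\diam\Omega}\Big\}.
\]
Notice that $\beta>0$ and $\beta-2s=s(q-q_*)$.

\subsection{Upper estimates}
The pointwise bound $\tau\lesssim d^s$ fails at reentrant corners, but it holds on average at every scale.

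\begin{lemma}[averaged boundary decay]\label{lem:decay}
For $\xi\in\partial\Omega$ and $0<t\le r\le r_0$,
\[
\int_{\Omega_t\cap B(\xi,r/2)}\tau_{\xi,r}^q\lesssim r^{n+2sq}\,(t/r)^{1+sq}.
\]
\end{lemma}
\begin{proof}
We use \eqref{eq:chart} and rescale so that $r=1$. Let $\sigma=(1+\ell)t$. Since $\tau_{\xi,1}\lesssim1$, we may assume that $\sigma<1/2$. Define
\[
D=\{|y'|<1,\ \phi(y')<y_n<2\ell+2\},\qquad\Gamma=\{y\in D:y_n-\phi(y')<\sigma\}.
\]
Then $\tau_{\xi,1}\le\tau_D$ and $\Omega_t\cap B(0,1/2)\subset\Gamma$. Moreover, $|\Gamma|\lesssim\sigma$, and $\kappa_D\gtrsim\sigma^{-2s}$ in $\Gamma$.

Let $D'=(1-\sigma)D+\sigma(2\ell+1)e_n$. If $y\in D$ and $\tilde y\in D'$ is its image, then
\[
\tilde y_n-\phi(\tilde y')>(1-\sigma)\phi(y')-\phi((1-\sigma)y')+\sigma(2\ell+1)\ge\sigma.
\]
Thus $D'\subset D\setminus\Gamma$. The function $v=\tau_D-\tau_{D'}$ belongs to $\widetilde H^s(D)$ and equals $\tau_D$ in $\Gamma$. By \eqref{eq:form}, Galerkin orthogonality, and scaling,
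\[
\sigma^{-2s}\int_\Gamma\tau_D^2\lesssim\mathcal A(v,v)=\int_D\tau_D-\int_{D'}\tau_{D'}=\big(1-(1-\sigma)^{n+2s}\big)\int_D\tau_D\lesssim\sigma.
\]
H\"older's inequality now gives $\int_\Gamma\tau_D^q\lesssim\sigma^{1+sq}$.
\end{proof}

\begin{proposition}[layer sources: upper estimate]\label{pro:upper}
For all $t>0$ and $x\in\Omega$,
\begin{equation}\label{eq:upper}
S(\tau^{q-1}\one_{\Omega_t})(x)\lesssim t^{2s}\min\{1,t/d(x)\}^\beta.
\end{equation}
\end{proposition}
\begin{proof}
Let $r=c_1d(x)$. If $t\ge r/4$, the claim follows from $\tau^{q-1}\one_{\Omega_t}\lesssim t^{2s}d^{-2s}$ and Lemma~\ref{lem:basic}(a).

Let $t<r/4$, and let $\{\xi_k\}$ be a maximal $r/4$-separated subset of $\partial\Omega$. The balls $B(\xi_k,r/2)$ cover $\Omega_t$. In each of them we use the upper bounds in \eqref{eq:facG} and \eqref{eq:factau}, and then Lemma~\ref{lem:decay}. Summation yields
\[
S(\tau^{q-1}\one_{\Omega_t})(x)\lesssim\Big(\frac tr\Big)^{1+sq}\int G(x,w)\sum_k\Big(1+\frac{|w-\xi_k|}r\Big)^{-n-2s}\dd w.
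\]
The points $\xi_k$ are $r/4$-separated and satisfy $|w-\xi_k|\ge d(w)$, so the sum is $\lesssim(r/d(w))^{2s}$. By Lemma~\ref{lem:basic}(a), the right-hand side is $\lesssim(t/r)^{1+sq}r^{2s}=t^{2s}(t/r)^\beta$.
\end{proof}

\subsection{Lower estimates}
\begin{lemma}[nondegeneracy]\label{lem:nondeg}
\textup{(a)} Assume \textup{(B)}. For $\xi\in\partial\Omega$ and $0<t\le r\le r_0$, there is a set $F\subset\Omega_t\cap B(\xi,r/2)$ with $|F|\gtrsim tr^{n-1}$ on which $\tau_{\xi,r}\gtrsim(tr)^s$.

\textup{(b)} Let $\eta>0$, or let $\eta=0$ and assume \textup{(B)}. For $0<t\le1$, there is a set $F\subset\Omega_t$ with $|F|\gtrsim t$ on which $\tau\gtrsim t^{s+\eta}$.
\end{lemma}
\begin{proof}
Suppose that each point $\zeta$ of a set $Y\subset\partial\Omega$ comes with a ball of radius $\approx t$ contained in $\Omega\cap B(\zeta,t)$. The union $F$ of these balls lies in $\Omega_t$, and $|F|\gtrsim t\,\Hn(Y)$. Indeed, a maximal $2t$-separated subset of $Y$ has $\gtrsim t^{1-n}\Hn(Y)$ points, and their balls are disjoint.

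(a) Let $Y$ be the set given by (B) for the radius $r/2$, and let $\rho=c_0r/2$. For $\zeta\in Y$ there is a unit vector $N$ with $B(\zeta+\rho N,\rho)\subset\Omega\cap B(\xi,r/2)$. By \eqref{eq:ball}, $\tau_{\xi,r}\gtrsim(tr)^s$ in $B(\zeta+\frac{c_0t}4N,\frac{c_0t}8)$.

(b) The case $\eta=0$ follows from (a) with $r=r_0$. Otherwise we may assume that $0<\eta<s$. By \cite[Lemma 4.1]{CRS}, there are an open circular cone $\mathcal C$, strictly narrower than a half-space, and a continuous function $\Phi$ with the following properties. It is homogeneous of degree $s+\eta$, smooth and positive in $\mathcal C$, zero elsewhere, and $(-\Delta)^s\Phi\le0$ in $\mathcal C$.

Let $D=\mathcal C\cap B(0,1)$. Let $\chi\ge0$ be smooth, with $\chi=0$ in $B(0,1/2)$ and $\chi=1$ outside $B(0,1)$. The function $v=\Phi\one_{B(0,2)}-\chi\sup_{B(0,2)}\Phi$ is nonpositive outside $D$ and satisfies $(-\Delta)^sv\le C$ in $D$. By the maximum principle, $\Phi\le C\tau_D$ in $B(0,1/2)$.

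By Rademacher's theorem, $\partial\Omega$ has a tangent plane almost everywhere. Hence there are $\rho\in(0,1]$ and a set $Y\subset\partial\Omega$ with $\Hn(Y)>0$ such that every $\zeta\in Y$ is the vertex of a congruent copy of $\rho D$ contained in $\Omega$. Then $\tau\gtrsim t^{s+\eta}$ in a ball of radius $\approx t$ centered on the axis of that copy, at distance $\rho t/4$ from $\zeta$.
\end{proof}

\begin{proposition}[layer sources: lower estimate]\label{pro:lower}
Assume \textup{(B)}. If $x\in\Omega$ and $0<t\le2d(x)$, then
\[
S(\tau^{q-1}\one_{\Omega_t})(x)\gtrsim\tau(x)^{q-1}\,t^{2s}\,(t/d(x))^\beta.
\]
\end{proposition}
\begin{proof}
Let $r=c_1d(x)$, and let $\xi\in\partial\Omega$ be a point closest to $x$. We restrict the integrals in \eqref{eq:facG} and \eqref{eq:factau} to $B_x$, and use \eqref{eq:local} and Lemma~\ref{lem:basic}(b). For $y\in\Omega\cap B(\xi,r/2)$ we obtain
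\[
G(x,y)\gtrsim r^{-n}\tau_{\xi,r}(y),\qquad\tau(y)\gtrsim r^{-2s}\tau(x)\,\tau_{\xi,r}(y).
\]
We integrate $G(x,\cdot)\tau^{q-1}$ over the set of Lemma~\ref{lem:nondeg}(a), with $\min\{t,r\}\approx t$ in place of $t$. The result is $\gtrsim\tau(x)^{q-1}(t/r)^{1+sq}r^{2s}$.
\end{proof}

\subsection{A barrier for the iterated equation}
For $0<t\le1/2$, we define
\begin{equation}\label{eq:m}
m_q(t)=\begin{cases}
1&\text{if }q>q_*,\text{ or if }q=q_*\text{ and (B) holds},\\
|\log t|&\text{if }q=q_*\text{ and (B) fails},\\
t^{s(q-q_*)}&\text{if }q<q_*.
\end{cases}
\end{equation}

\begin{lemma}[barrier]\label{lem:barrier}
For every $t\in(0,1/2]$ there is $0\le\psi\in L^\infty(\Omega)$ such that
\[
t^{4s}\psi\gtrsim\tau^{q-1}\ \text{ in }\Omega_t,\qquad
S^2\psi\gtrsim\tau^{q-1}\ \text{ in }\Omega\setminus\Omega_t,\qquad
\|S^2\psi\|_{L^\infty}\lesssim m_q(t).
\]
\end{lemma}
\begin{proof}
\emph{Case} 1: $q=q_*$ and (B) holds. Take $\psi=t^{-4s}\tau^{q-1}\one_{\Omega_t}$, so that the first property holds. Since $\beta=2s$, Proposition~\ref{pro:upper} gives $S\psi\lesssim d^{-2s}$, and Lemma~\ref{lem:basic}(a) gives the third property. By Proposition~\ref{pro:lower}, $S\psi\gtrsim\tau^{q-1}d^{-2s}$ where $d\ge t/2$. The second property follows from \eqref{eq:local} and Lemma~\ref{lem:basic}(b).

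\smallskip\noindent\emph{Case} 2: all other situations. Take $\psi=\tau^{q-1}(d+t)^{-4s}$. The first property is clear. Both $\psi$ and $d^{2s}\psi$ are comparable to constants on each $B_x$. Two applications of \eqref{eq:local} therefore give $S^2\psi\gtrsim d^{4s}\psi$, which implies the second property.

Let $t_j=2^jt$, and let $J\ge0$ be the first index with $t_J>\diam\Omega$. Then $\psi\lesssim\sum_{j=0}^Jt_j^{-4s}\tau^{q-1}\one_{\Omega_{t_j}}$, and \eqref{eq:upper} yields
\[
S\psi\lesssim\sum_{j=0}^Jt_j^{-2s}\min\{1,t_j/d\}^\beta.
\]
If $\beta>2s$, the terms decay geometrically on both sides of $t_j\approx d$, so the sum is $\lesssim d^{-2s}$. If $\beta\le2s$, it is at most $d^{-\beta}\sum_{j=0}^Jt_j^{\beta-2s}\lesssim m_q(t)d^{-2s}$. In both situations Lemma~\ref{lem:basic}(a) gives the third property.
\end{proof}

\section{The fractional optimal control problem}\label{sec:control}
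\subsection{Differences of optimal controls}
Since $S$ is injective, the reduced cost is strictly convex. Problem \eqref{eq:J}--\eqref{eq:state} thus has a unique solution for every $\alpha\ge0$. Every weak limit point of $Z_\alpha(f)$ as $\alpha\to0$ is optimal for $\alpha=0$, by weak lower semicontinuity. Hence
\begin{equation}\label{eq:limit}
Z_\alpha(f)\rightharpoonup Z_0(f)\quad\text{in }L^2(\Omega)\text{ as }\alpha\to0.
\end{equation}
In the rest of this section $\alpha>0$. Let $\Pi(w)=\min\{b,\max\{a,w\}\}$. By \cite[Section 3]{DGO}, $z=Z_\alpha(f)$ if and only if
\begin{equation}\label{eq:proj}
z=\Pi(w),\qquad\text{where }\alpha w=Su_d-S^2(f+z).
\end{equation}
Here $-\alpha w$ is the adjoint state. For a measurable $\theta:\Omega\to[0,1]$, we define the self-adjoint operator
\[
K_\theta=(\alpha A^2+\theta)^{-1}.
\]
Its norm in $L^2(\Omega)$ is at most $\alpha^{-1}\|S\|^2$.

\begin{lemma}[linearization]\label{lem:lin}
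\textup{(a)} For $f_1,f_2\in L^2(\Omega)$, there is a measurable $\theta:\Omega\to[0,1]$ such that
\[
Z_\alpha(f_1)-Z_\alpha(f_2)=\theta K_\theta(f_2-f_1).
\]
\textup{(b)} Let $E\subset\Omega$ be measurable, $g\in L^2(\Omega)$, and $v=K_{\one_E}g$. If $|v|\le(b-a)/2$ in $E$, then there are $f_k\in L^2(\Omega)$ such that
\[
Z_\alpha(f_k-g)-Z_\alpha(f_k)\to\one_Ev\quad\text{in }L^2(\Omega).
\]
\end{lemma}
\begin{proof}
(a) Let $w_1,w_2$ be as in \eqref{eq:proj}. Since $\Pi$ is nondecreasing and $1$-Lipschitz, $\Pi(w_1)-\Pi(w_2)=\theta(w_1-w_2)$ with $0\le\theta\le1$. Subtracting the two equations gives $w_1-w_2\in D(A^2)$ and $(\alpha A^2+\theta)(w_1-w_2)=f_2-f_1$.

(b) The affine space $W=\alpha^{-1}Su_d+D(A^2)$ is dense in $L^2(\Omega)$. By \eqref{eq:proj}, for each $w\in W$ the control $\Pi(w)$ is optimal for the source
\[
f(w):=A^2(Su_d-\alpha w)-\Pi(w).
\]
Let $w_*=(a+b)/2$ in $E$ and $w_*=b+|v|$ elsewhere, so that $\Pi(w_*+v)-\Pi(w_*)=\one_Ev$. Choose $w_k\in W$ with $w_k\to w_*$ in $L^2(\Omega)$, and set $f_k=f(w_k)$. Then
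\[
\zeta_k:=Z_\alpha(f(w_k+v))-Z_\alpha(f_k)=\Pi(w_k+v)-\Pi(w_k)\to\one_Ev.
\]
Moreover, $f(w_k+v)-(f_k-g)=\one_Ev-\zeta_k\to0$. The claim follows because, by (a), $Z_\alpha$ is Lipschitz continuous in $L^2(\Omega)$.
\end{proof}

\subsection{A comparison principle}
We call an operator \emph{positive} if it maps nonnegative functions to nonnegative functions.

\begin{proposition}[comparison]\label{pro:comparison}
Let $s\le1/2$. Then $K_\theta$ is positive for every $\alpha>0$ and every measurable $\theta:\Omega\to[0,1]$. In particular, $f_1\le f_2$ implies $Z_\alpha(f_1)\ge Z_\alpha(f_2)$.
\end{proposition}
\begin{proof}
\emph{Step} 1. For $\sigma>0$, consider the bounded operator $L_\sigma=\sigma^{-s}(I-e^{\sigma\Delta})^s$ in $L^2(\R^n)$. For $0<\nu\le1$, the Taylor coefficients of $1-(1-x)^\nu$ are nonnegative and sum to one. We use this with $\nu=s$ and $\nu=2s$ to write
\[
\sigma^sL_\sigma=I-N_1,\qquad\sigma^{2s}L_\sigma^2=I-N_2,
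\]
where $N_1$ and $N_2$ are bounded and positive. Let $\chi=\one_\Omega$, and let $A_\sigma=\chi L_\sigma\chi$ act in $L^2(\Omega)$. Since $A_\sigma^2=\chi L_\sigma^2\chi-\chi L_\sigma(1-\chi)L_\sigma\chi$, we have
\[
\sigma^{2s}A_\sigma^2=I-N,\qquad N=\chi N_2\chi+\chi N_1(1-\chi)N_1\chi.
\]
The operator $N$ is bounded and positive. Hence $e^{-tA_\sigma^2}=e^{-t\sigma^{-2s}}e^{t\sigma^{-2s}N}$ is positive, and so is
\[
(I+\alpha A_\sigma^2)^{-1}=\int_0^\infty e^{-t}e^{-\alpha tA_\sigma^2}\dd t.
\]

\noindent\emph{Step} 2. As $\sigma\downarrow0$, the symbol of $L_\sigma$ increases to $|\cdot|^{2s}$. The quadratic forms of $A_\sigma$ thus increase to a form that is finite exactly on $\widetilde H^s(\Omega)$ and equals $\mathcal A$ there. By the monotone convergence theorem for forms, $A_\sigma\to A$ in the strong resolvent sense. Consequently, bounded continuous functions of $A_\sigma$ converge strongly to the same functions of $A$ \cite[Theorems S.14 and VIII.20]{RS}. Therefore $R=(I+\alpha A^2)^{-1}$ is positive.

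\smallskip\noindent\emph{Step} 3. Since $\|R\|<1$ and $\alpha A^2+\theta=R^{-1}-(1-\theta)$, we have
\begin{equation}\label{eq:series}
K_\theta=\sum_{j\ge0}\big(R(1-\theta)\big)^jR,
\end{equation}
which is positive. The last assertion follows from Lemma~\ref{lem:lin}(a).
\end{proof}

\begin{corollary}[weighted estimate]
Let $s\le1/2$, $0\le\psi\in L^\infty(\Omega)$, and $0\le g\in L^2(\Omega)$. Then
\begin{equation}\label{eq:weighted}
\int(\alpha\psi+S^2\psi)\,\theta K_\theta g\le\int g\,S^2\psi.
\end{equation}
In addition,
\begin{equation}\label{eq:K1}
0\le K_\theta1\lesssim\alpha^{-1}\tau.
\end{equation}
\end{corollary}
\begin{proof}
We have $(\alpha A^2+\theta)S^2\psi=\alpha\psi+\theta S^2\psi\ge\theta(\alpha\psi+S^2\psi)$. Multiplying by $K_\theta g\ge0$ and integrating gives \eqref{eq:weighted}. Similarly, $(\alpha A^2+\theta)S^21\ge\alpha$ implies $\alpha K_\theta1\le S^21\lesssim\tau$.
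\end{proof}

\section{Stability of the optimal control}\label{sec:stability}
We recall that $\Omega$ is an arbitrary bounded Lipschitz domain in $\R^n$, $n\ge2$. The hidden constants do not depend on $\alpha$, $a$, $b$, $u_d$, or the sources.

\subsection{Stability estimates}
\begin{theorem}[stability uniformly in $\alpha$]\label{thm:uniform}
Let $\alpha\ge0$ and $f_1,f_2\in L^2(\Omega)$. If $s<1/3$, or if $s=1/3$ and \textup{(B)} holds, then
\begin{equation}\label{eq:lip}
\|Z_\alpha(f_1)-Z_\alpha(f_2)\|_{L^1}\lesssim\|f_1-f_2\|_{L^1}.
\end{equation}
If $1/3<s\le1/2$, then
\begin{equation}\label{eq:holder}
\|Z_\alpha(f_1)-Z_\alpha(f_2)\|_{L^1}\lesssim(b-a)^{1-\frac1{3s}}\,\|f_1-f_2\|_{L^1}^{\frac1{3s}}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:limit} and weak lower semicontinuity, we may assume that $\alpha>0$. Let $\zeta=Z_\alpha(f_1)-Z_\alpha(f_2)$ and $\delta=\|f_1-f_2\|_{L^1}>0$. Lemma~\ref{lem:lin}(a) and Proposition~\ref{pro:comparison} give $|\zeta|\le\theta K_\theta|f_1-f_2|$.

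We apply \eqref{eq:weighted} with the barrier of Lemma~\ref{lem:barrier} for $q=1$. This shows that $\int_{\Omega\setminus\Omega_t}|\zeta|\lesssim m_1(t)\delta$. Since $|\zeta|\le b-a$ and $|\Omega_t|\lesssim t$,
\[
\|\zeta\|_{L^1}\lesssim(b-a)t+m_1(t)\,\delta\qquad\forall t\in(0,1/2].
\]
Under the assumptions of \eqref{eq:lip} we have $m_1=1$, and we let $t\to0$. If $s>1/3$, then $m_1(t)=t^{1-3s}$. For $\delta\le b-a$ we choose $t=\frac12(\delta/(b-a))^{1/(3s)}$ and obtain \eqref{eq:holder}. For $\delta>b-a$, \eqref{eq:holder} follows from $|\zeta|\le b-a$.
\end{proof}

\begin{theorem}[Lipschitz constants: upper bounds]\label{thm:upper}
Let $s\le1/2$, $1\le q\le\infty$, and $0<\alpha\le1/4$. Let $\gamma$ be as in \eqref{eq:gamma}. If $q\ne4-1/s$, or if \textup{(B)} holds, then
\[
\Lambda_q(\alpha)\lesssim\alpha^{-\gamma}.
\]
In the remaining case, $\Lambda_q(\alpha)\lesssim\alpha^{-\gamma}|\log\alpha|^{1/q}$.
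\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lin}(a), it suffices to estimate $\|Tg\|_{L^q}$ for the positive operator $T=\theta K_\theta$. By truncation and Fatou's lemma, we may assume that $g$ is bounded. The case $q=\infty$ follows from \eqref{eq:K1}. For $q<\infty$, H\"older's inequality for positive operators and \eqref{eq:K1} give
\[
|Tg|^q\le(T1)^{q-1}\,T|g|^q\lesssim\alpha^{1-q}\tau^{q-1}\,T|g|^q.
\]
Thus, whenever $\tau^{q-1}\lesssim\alpha\psi+S^2\psi$ for a bounded $\psi\ge0$, estimate \eqref{eq:weighted} yields
\[
\Lambda_q(\alpha)^q\lesssim\alpha^{1-q}\|S^2\psi\|_{L^\infty}.
\]
For $q\ge2$ we take $\psi=1$, which is allowed by Lemma~\ref{lem:basic}(c). For $q<2$ we take the barrier of Lemma~\ref{lem:barrier} with $t=\alpha^{1/(4s)}\le1/2$.

It remains to identify the exponents. We have $q_*\le2$, and $\gamma=1-1/q$ for $q\ge q_*$. For $q<q_*$, definition \eqref{eq:m} gives the exponent
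\[
\frac{q-1}q+\frac{q_*-q}{4q}=\frac34-\frac1{4sq}=\gamma.\qedhere
\]
\end{proof}

\subsection{Sharpness of the estimates}
In all the examples below, the source is perturbed by a constant. The two exponents in \eqref{eq:gamma} come from two shapes of the inactive set: a finely dispersed set, and a subset of a boundary layer.

\begin{theorem}[lower bounds]\label{thm:lower}
Let $s\in(0,1)$, $1\le q\le\infty$, and $\eta>0$. For every choice of $u_d$ and $a<b$, and all sufficiently small $\alpha>0$,
\begin{align}
\Lambda_q(\alpha)&\gtrsim\alpha^{-1+1/q},\label{eq:low1}\\
\Lambda_q(\alpha)&\gtrsim\alpha^{-1+\frac{s+1/q}{\min\{4s,\,1+2s\}}+\eta}.\label{eq:low2}
\end{align}
If \textup{(B)} holds and $s\ne1/2$, then \eqref{eq:low2} also holds with $\eta=0$. Finally, let $1/3<s\le1/2$ and $\vartheta>1/(3s)$. Then there is no constant $C$ such that
\begin{equation}\label{eq:nobetter}
\|Z_\alpha(f_1)-Z_\alpha(f_2)\|_{L^1}\le C\|f_1-f_2\|_{L^1}^\vartheta
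\end{equation}
for all $\alpha\in(0,1)$ and $f_1,f_2\in L^2(\Omega)$.
\end{theorem}
\begin{proof}
Let $q'$ be the exponent conjugate to $q$.

\smallskip\noindent\emph{Step} 1: a test for lower bounds. Let $E\subset\Omega$ have positive measure, and let $v=K_{\one_E}1$. The identity $\alpha v=S^2(1-\one_Ev)$ and the bound $G(x,y)\lesssim|x-y|^{2s-n}$ show, after finitely many applications of Young's inequality, that $v$ is bounded. Lemma~\ref{lem:lin}(b) thus applies when $g$ is a small positive constant. It gives $\|v\|_{L^q(E)}\lesssim\Lambda_q(\alpha)$.

We test $(\alpha A^2+\one_E)v=1$ with $S^2\one_E$ and obtain $\int_E(\alpha+S^2\one_E)\,v=\int_ES^21$. By Lemma~\ref{lem:basic}(c) and H\"older's inequality,
\begin{equation}\label{eq:test}
\Lambda_q(\alpha)\gtrsim\|v\|_{L^q(E)}\gtrsim\frac{\int_E\tau}{\|\alpha+S^2\one_E\|_{L^{q'}(E)}}.
\end{equation}

\noindent\emph{Step} 2: dispersed sets. For $q=1$, \eqref{eq:low1} follows from \eqref{eq:test} with $E=\Omega$. For $q>1$, let $E_k\subset\Omega$ consist of periodic stripes with period $1/k$ and volume fraction $\alpha$. Then $\one_{E_k}\to\alpha$ weakly-$*$ in $L^\infty(\Omega)$. Hence $S^2\one_{E_k}\to\alpha S\tau$ pointwise and boundedly, and thus in $L^{q'}(\Omega)$. The numerator in \eqref{eq:test} tends to $\alpha\int\tau$. The upper limit of the denominator is $\lesssim\alpha^{1+1/q'}$. This proves \eqref{eq:low1}.

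\smallskip\noindent\emph{Step} 3: boundary layers. For small $t>0$, define
\[
\mu(t)=\begin{cases}t^{4s},&s<1/2,\\ t^2|\log t|,&s=1/2,\\ t^{1+2s},&s>1/2.\end{cases}
\]
Choose $t$ so that $\mu(t)=\alpha$. Proposition~\ref{pro:upper}, applied with exponent $1$, gives $S\one_{\Omega_t}\lesssim t^{1+s}(t+d)^{s-1}$. Since $|\Omega_r|\lesssim r$ for all $r$, it follows that
\[
\int_{\Omega_t}S^2\one_{\Omega_t}=\|S\one_{\Omega_t}\|_{L^2}^2\lesssim t\mu(t)=t\alpha,\qquad
\int_{\Omega_t}\tau=\|S\one_{\Omega_t}\|_{L^1}\lesssim t^{1+s}.
\]
Let $F\subset\Omega_t$ be the set of Lemma~\ref{lem:nondeg}(b), and define
\[
E=\{x\in F:\ S^2\one_{\Omega_t}(x)\le M\alpha,\ \ \tau(x)\le Mt^s\}.
\]
By Chebyshev's inequality, $|E|\approx t$ for a sufficiently large $M$ that is independent of $t$. Consequently, $\int_E\tau\gtrsim t^{1+s+\eta}$. Moreover, $S^2\one_E\le S^2\one_{\Omega_t}\le M\alpha$ in $E$. Estimate \eqref{eq:test} becomes
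\begin{equation}\label{eq:layerlow}
\Lambda_q(\alpha)\gtrsim\|v\|_{L^q(E)}\gtrsim\alpha^{-1}t^{s+1/q+\eta}.
\end{equation}
Since $\eta>0$ is arbitrary, this proves \eqref{eq:low2}; for $s=1/2$ the logarithm is absorbed in $\eta$. Under (B), Lemma~\ref{lem:nondeg}(b) allows $\eta=0$ in \eqref{eq:layerlow}.

\smallskip\noindent\emph{Step} 4: the H\"older exponent. Let $1/3<s\le1/2$, and keep $t$, $E$, and $v$ from Step~3. By \eqref{eq:K1}, $0\le v\lesssim\alpha^{-1}t^s$ in $E$. Lemma~\ref{lem:lin}(b) therefore applies to the constant $g=c(b-a)\alpha t^{-s}$, with $c>0$ independent of $t$. By \eqref{eq:layerlow} with $q=1$, there is a source $f$ such that
\[
\|Z_\alpha(f-g)-Z_\alpha(f)\|_{L^1}\gtrsim(b-a)t^{1+\eta},\qquad\|g\|_{L^1}\lesssim(b-a)t^{3s}|\log t|.
\]
Choose $0<\eta<3s\vartheta-1$. Then \eqref{eq:nobetter} fails as $t\to0$.
\end{proof}

\begin{corollary}[sharp growth of the Lipschitz constant]\label{cor:sharp}
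Let $1\le q\le\infty$.
\begin{itemize}
\item[\textup{(a)}] If $s\le1/2$, then $\log\Lambda_q(\alpha)/\log(1/\alpha)\to\gamma$ as $\alpha\to0$.
\item[\textup{(b)}] If $s<1/2$ and \textup{(B)} holds, then $\Lambda_q(\alpha)\approx\alpha^{-\gamma}$ for small $\alpha$.
\item[\textup{(c)}] Let $s\in(0,1)$, and assume \textup{(B)} if $s=1/3$. Then $\Lambda_q(\alpha)$ stays bounded as $\alpha\to0$ if and only if $q=1$ and $s\le1/3$.
\end{itemize}
\end{corollary}
\begin{proof}
For $s\le1/2$, the exponent in \eqref{eq:low2} equals $-\frac34+\frac1{4sq}+\eta$. Thus (a) and (b) follow from Theorems~\ref{thm:upper} and \ref{thm:lower}. In (c), sufficiency is \eqref{eq:lip}. Estimate \eqref{eq:low1} excludes $q>1$. Estimate \eqref{eq:low2} excludes $q=1$ with $s>1/3$, because then $1+s<\min\{4s,1+2s\}$.
\end{proof}

\begin{remark}[the spectral fractional Laplacian]\label{rem:spectral}
Suppose that $A$ is replaced by the $s$-th power of the Dirichlet Laplacian, with $s\le1/2$. Then $A^2$ is the power $2s\le1$ of that operator. By subordination, $R$ is positive and $R1\le1$. Induction on the partial sums of \eqref{eq:series} gives $K_\theta\theta\le1$, and duality gives $\Lambda_1(\alpha)\le1$. This is an instance of the contraction property in \cite{BS}. For $1/3<s\le1/2$, the two definitions of the fractional Laplacian therefore lead to control problems with different stability properties.
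\end{remark}

\subsection{Error estimates for approximate controls}
Let $\alpha>0$. For an arbitrary $z\in L^2(\Omega)$, let $p(z)=S(S(f+z)-u_d)$ be its adjoint state, and set $P(z)=\Pi(-p(z)/\alpha)$. The difference $z-P(z)$ is the residual of the projection formula.

\begin{corollary}[residual bound]\label{cor:residual}
The number $\Lambda_q(\alpha)$ is the smallest constant $C$ such that
\[
\|Z_\alpha(f)-P(z)\|_{L^q}\le C\,\|z-P(z)\|_{L^q}
\]
for all $f\in L^2(\Omega)$ and $z\in L^2(\Omega)\cap L^q(\Omega)$.
\end{corollary}
\begin{proof}
By \eqref{eq:proj}, $P(z)=Z_\alpha(f+z-P(z))$, so $C=\Lambda_q(\alpha)$ is admissible. Conversely, given $f_1$ and $f_2$, take $f=f_1$ and $z=Z_\alpha(f_2)+f_2-f_1$. Then $P(z)=Z_\alpha(f_2)$ and $z-P(z)=f_2-f_1$.
\end{proof}

\begin{remark}[finite element schemes]
Let $z_h$ and $p_h$ be the control and the adjoint state computed by either scheme of \cite{DGO}. Corollary~\ref{cor:residual} and the triangle inequality give
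\[
\|Z_\alpha(f)-z_h\|_{L^1}\le(1+\Lambda_1(\alpha))\Big(\|z_h-\Pi(-p_h/\alpha)\|_{L^1}+\alpha^{-1}\|p_h-p(z_h)\|_{L^1}\Big).
\]
The first term is computable, and it vanishes for the variational discretization. The second involves only the errors of two linear equations. Under the assumptions of \eqref{eq:lip}, the factor $1+\Lambda_1(\alpha)$ is bounded independently of $\alpha$.
\end{remark}

\section{Conclusion}
For $s\le1/2$, we determined the exponent at which the optimal control can amplify a perturbation of the source as $\alpha\to0$. The result holds in every Lebesgue norm and on every bounded Lipschitz domain in dimension $n\ge2$. Reentrant corners do not change this exponent. In $L^1$, stability uniformly in $\alpha$ is of Lipschitz type for $s<1/3$ and of H\"older type, with exponent $1/(3s)$, for $1/3<s\le1/2$.

Two questions remain open. We do not know whether (B) is needed in Corollary~\ref{cor:sharp}(b), and in particular for \eqref{eq:lip} at $s=1/3$. For $s>1/2$, the proof of Proposition~\ref{pro:comparison} breaks down, because powers of the Laplacian between one and two have kernels of the opposite sign \cite{AJ}. In that range we have shown that $\Lambda_1(\alpha)$ is unbounded, but we have not determined its rate of growth.

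\begin{thebibliography}{99}\small
\bibitem{AGV} N. Abatangelo, D. G\'omez-Castro, and J. L. V\'azquez, Singular boundary behaviour and large solutions for fractional elliptic equations, J. Lond. Math. Soc. 107 (2023).
\bibitem{AJ} N. Abatangelo and S. Jarohs, Oscillatory phenomena for higher-order fractional Laplacians, arXiv:2205.12610.
\bibitem{AO} H. Antil and E. Ot\'arola, A FEM for an optimal control problem of fractional powers of elliptic operators, SIAM J. Control Optim. 53 (2015).
\bibitem{BFOQ} F. Bersetche, F. Fuica, E. Ot\'arola, and D. Quero, Fractional, semilinear, and sparse optimal control: a priori error bounds, arXiv:2312.08335.
\bibitem{LNM} K. Bogdan, T. Byczkowski, T. Kulczycki, M. Ryznar, R. Song, and Z. Vondra\v{c}ek, \emph{Potential Analysis of Stable Processes and its Extensions}, Lecture Notes in Math. 1980, Springer, 2009.
\bibitem{BKK} K. Bogdan, T. Kulczycki, and M. Kwa\'snicki, Estimates and structure of $\alpha$-harmonic functions, Probab. Theory Related Fields 140 (2008).
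\bibitem{BN} J. P. Borthagaray and R. H. Nochetto, Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains, J. Funct. Anal. 284 (2023).
\bibitem{BS} H. Brezis and W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, J. Math. Soc. Japan 25 (1973).
\bibitem{CRS} L. Caffarelli, X. Ros-Oton, and J. Serra, Obstacle problems for integro-differential operators: regularity of solutions and free boundaries, Invent. Math. 208 (2017).
\bibitem{CS} Z.-Q. Chen and R. Song, Estimates on Green functions and Poisson kernels for symmetric stable processes, Math. Ann. 312 (1998).
\bibitem{vD} N. von Daniels, Tikhonov regularization of control-constrained optimal control problems, arXiv:1704.05797.
\bibitem{DH} K. Deckelnick and M. Hinze, A note on the approximation of elliptic control problems with bang-bang controls, Comput. Optim. Appl. 51 (2012).
\bibitem{DGO} M. D'Elia, C. Glusa, and E. Ot\'arola, A priori error estimates for the optimal control of the integral fractional Laplacian, SIAM J. Control Optim. 57 (2019); arXiv:1810.04262.
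\bibitem{DFGP} N. De Nitti, X. Fern\'andez-Real, F. Grube, and H. Prasad, Superharmonicity of the fractional ground state, arXiv:2608.11686.
\bibitem{GKVW1} F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, Quasi-best approximation in optimization with PDE constraints, arXiv:1904.07049.
\bibitem{GKVW2} F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, A posteriori error analysis for optimization with PDE constraints, arXiv:2503.13170.
\bibitem{Jork} N. Jork, Finite element error analysis of affine optimal control problems, Research Report 2023-01, VADOR, TU Wien, 2023.
\bibitem{Ku} T. Kulczycki, Properties of Green function of symmetric stable processes, Probab. Math. Statist. 17 (1997).
\bibitem{Mc} W. McLean, \emph{Strongly Elliptic Systems and Boundary Integral Equations}, Cambridge University Press, 2000.
\bibitem{MS} E. Mitidieri and G. Sweers, Weakly coupled elliptic systems and positivity, Math. Nachr. 173 (1995).
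\bibitem{Ot} E. Ot\'arola, Error estimates for fractional semilinear optimal control on Lipschitz polytopes, arXiv:2206.12023.
\bibitem{OS} E. Ot\'arola and A. J. Salgado, A pointwise tracking optimal control problem for a fractional, semilinear PDE, arXiv:2604.14940.
\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, revised edition, Academic Press, 1980.
\bibitem{Sa} G. Savar\'e, Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal. 152 (1998).
\end{thebibliography}

\end{document}
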